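\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large Smoothed Bootstrap Confidence Ellipsoids with Accuracy of Every Order\\ in Nearly Linear Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ghosh and Polansky found a bandwidth matrix that gives the smoothed bootstrap percentile ellipsoid for a mean vector a coverage error of $O(n^{-2})$ when the dimension $p$ is fixed. We show that their region loses even first-order accuracy for normal data once $p$ grows faster than $n^{4/5}$. For every $k$ and every $\epsilon>0$, we then construct a data-based bandwidth for which the coverage error is $O(n^{-k})$, uniformly over $p\le n^{1-\epsilon}$. The center and shape of the ellipsoid are still the sample mean and the sample covariance matrix. The coordinates may be dependent, and no sign condition is imposed. We assume bounded moments of the one-dimensional projections and a smooth component in the distribution. The second assumption can be dropped if the radius is slightly randomized. The results extend to smooth functions of a mean vector.
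\end{abstract}

\noindent keywords: Bandwidth Matrix, Coverage Error, Extrapolation, Growing Dimension, Hotelling's Statistic, Smooth Function Model.

\section{Introduction}

The percentile method of Efron (1979) can be made more accurate by calibrating its level (Beran, 1987) or by smoothing the resampling distribution (Polansky and Schucany, 1997). For a model of fixed dimension, repeated correction gives accuracy of any prescribed order; see Hall (1983), Withers (1983), and Hall and Martin (1988). These arguments use Edgeworth expansions whose constants depend on the dimension.

Let $X_1,\ldots,X_n$ be a sample from a distribution $F$ on $\mathbb R^p$ with mean $\theta$ and nonsingular covariance matrix $\Sigma$. Write $\bar X_N$ and $\hat\Sigma_N$ for the mean and covariance matrix, with divisor $N$, of the first $N$ observations. We study the ellipsoids
\begin{equation}\label{region}
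\mathcal R(t)=\{\vartheta:T_n(\vartheta)\le t\},\qquad
T_n(\vartheta)=n(\bar X_n-\vartheta)'\hat\Sigma_n^{-1}(\bar X_n-\vartheta).
\end{equation}
A smoothed bootstrap with bandwidth matrix proportional to $\hat\Sigma_n$ produces a region of this form. Ghosh and Polansky (2013, Theorems 2.2, 2.3 and 3.1) chose the bandwidth to make the coverage error $O(n^{-2})$. They assume that $p$ is fixed, that Cram\'er's condition holds, and that a certain combination of moments is positive. A rescaling is proposed for the negative case.

Much less is known about ellipsoids when $p$ grows. For sums that are not studentized, Zhilova (2022) obtained approximation errors of order $(p^2/n)^{1/2}$ over balls. Fang and Koike (2024) obtained $n^{-1/8}+(p/n)^{1/6}$ over centered balls, together with bootstrap consistency for sub-Gaussian data when $p=o(n)$. Recent refinements of the normal approximation are due to Naumov et al.\ (2026) and Zhilova (2026). For Hotelling's statistic, Liu et al.\ (2026) give Berry--Esseen bounds, while Pan and Zhou (2011) and Li, Pan and Zhou (2026) give high-dimensional limit theorems for data with independent entries. Higher-order coverage is available for rectangles: see Koike (2024) and Das (2026), the latter reaching $O(\log^6(np)/n^2)$. We know of no earlier result that gives even $O(n^{-1})$ for (\ref{region}), over a nonparametric class, when $p$ is a power of $n$ close to one.

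This paper makes three contributions. $(i)$ We show that the bandwidth of Ghosh and Polansky fails in high dimension. $(ii)$ We construct a bandwidth with coverage error at most $Cn^{-k}$ for all $p\le n^{1-\epsilon}$, where $k$ and $\epsilon$ are arbitrary and $C$ does not depend on $p$. The exponent $1-\epsilon$ cannot be raised to $1$, since $\hat\Sigma_n$ is singular for $p\ge n$. $(iii)$ We prove the same bound for a $d$-dimensional smooth function of the mean when $p^2/d\le n^{1-\epsilon}$.

The proof groups the observations into blocks somewhat larger than $p$. A single variance bound then controls all terms of an expansion in the number of blocks. Several ingredients are borrowed. The expansion is an instance of G\"otze's (1985) scheme for symmetric functions; see also G\"otze, Naumov and Ulyanov (2017). Extrapolation in the sample size was used by Bickel and Yahav (1988) and Bertail (1997). Estimating a Taylor expansion by products over independent subsamples is the device of Koltchinskii and Li (2023). Bounding the coefficients of a polynomial in $1/N$ through its values is in the spirit of Chen et al.\ (2024). Adding noise to avoid Cram\'er's condition is also an old idea; see Lahiri (1993).

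Section 2 treats the mean vector and Section 3 treats functions of it. Section 4 discusses the scope of the results, and Appendix A contains the proofs.

\section{Bootstrap Confidence Regions for a Mean Vector}

Fix a nominal level $\alpha\in(0,1)$. Let $X_i^*$ be drawn from the empirical distribution, let $W_i$ be independent $N_p(0,H)$ vectors, and put
\[
Y_i^*=\bar X_n+c(X_i^*-\bar X_n)+W_i,\qquad \tilde\Sigma_n=c^2\hat\Sigma_n+H .
\]
The smoothed bootstrap percentile region is
\[
\mathcal R_{SBP}=\{\vartheta:n(\bar X_n-\vartheta)'\tilde\Sigma_n^{-1}(\bar X_n-\vartheta)\le r_{SBP}^2\},
\]
where $r_{SBP}^2$ is the conditional $\alpha$ quantile of $n(\bar Y_n^*-\bar X_n)'\tilde\Sigma_n^{-1}(\bar Y_n^*-\bar X_n)$. Ordinary smoothing has $c=1$. Taking $c<1$ shrinks the data as in Silverman and Young (1987).

We use the following assumptions on $X^s=\Sigma^{-1/2}(X_1-\theta)$. Their constants do not depend on $n$ or $p$.
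\begin{enumerate}
\item For every $q\ge2$ there is $M_q$ such that $E|u'X^s|^q\le M_q$ for all unit vectors $u$.
\item $X^s$ has the law of $X^0+\Gamma V$. Here $V$ is uniform on a unit cube of some dimension and independent of $(X^0,\Gamma)$. The random matrix $\Gamma$ satisfies $\|\Gamma\|\le1$ and $E\Gamma\Gamma'\succeq c_0I$, with $c_0>0$.
\end{enumerate}
Assumption 1 holds for uniformly sub-Gaussian laws and for all log-concave laws. Assumption 2 takes the place of Cram\'er's condition. It holds if the coordinates of $X^s$ are independent and each has density at least $c_1$ on an interval of length $c_1$. It also holds for normal mixtures with a component whose weight and standardized covariance are bounded below. For fixed $p$ it holds whenever a density is bounded below on some ball.

For normal $F$ the skewness and excess kurtosis vanish, and the bandwidth in Theorem 2.2 of Ghosh and Polansky (2013) becomes
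\begin{equation}\label{oldH}
H=(2n)^{-1}(p+2+\chi^2_{p,\alpha})\Sigma .
\end{equation}

\begin{theorem}\label{Tfail}
Let $F$ be normal, let $c=1$, and let $H$ be given by (\ref{oldH}). If $p/n\to0$ and $p/n^{4/5}\to\infty$, then $P(\theta\in\mathcal R_{SBP})\to1$.
\end{theorem}

A different choice of bandwidth is therefore needed.

\subsection{The Smoothed Bootstrap}

When $H=h\hat\Sigma_n$, the factor $c^2+h$ cancels and $\mathcal R_{SBP}=\mathcal R(t^*(c,h))$. Here $t^*(c,h)$ is the conditional $\alpha$ quantile of $|cS^*+h^{1/2}Z|^2$, where $S^*=n^{1/2}\hat\Sigma_n^{-1/2}(\bar X_n^*-\bar X_n)$ and $Z$ is an independent standard normal vector. This quantile is continuous in $h>0$, tends to infinity with $h$, and satisfies $t^*(c,c^2h)=c^2t^*(1,h)$.

Every target $t>0$ can thus be attained, by the following rule.
\begin{itemize}
\item If $t\ge t^*(1,1/n)$, take $c=1$ and the least $h\ge1/n$ with $t^*(1,h)=t$.
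\item Otherwise take $c^2=t/t^*(1,1/n)$ and $h=c^2/n$.
\end{itemize}
In both cases $H$ is positive definite and $\mathcal R_{SBP}=\mathcal R(t)$. Choosing the bandwidth is equivalent to choosing $t$, to which we now turn.

\subsection{The Iterated Calibration}

Write $d$ for the dimension of $\theta$. In this section $d=p$. Given $k\ge1$, $\epsilon\in(0,1)$ and a small $\delta>0$, put
\[
J=\lceil4(k+1)/\epsilon\rceil,\quad K=\lceil20J(k+1)/\epsilon\rceil,\quad D=\lceil9(k+3)/\epsilon\rceil,\quad D_1=2D(D+1),
\]
\[
\ell=\lceil n^{\epsilon/4}p^2/d\rceil,\qquad \Lambda=\lceil n^{\epsilon/(10J)}\rceil,\qquad s=(2d)^{1/2},\qquad \sigma=n^{-\delta}.
\]
Let $\pi$ be a smooth function supported in $[-1,1]$ with integral one, and let $g(z)=\int_z^\infty\pi(u)\,du$. Let $Q$ have the law of $(\chi_d^2-d)/s$, with $\alpha$ quantile $z_\alpha$. Denote by $r_0$ the root nearest to $z_\alpha$ of
\[
Eg\{(Q-r)/\sigma\}=\alpha,
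\]
and by $\beta$ the derivative in $r$ of the left side at $r_0$. Both are known numbers.

For $N\le n$ define
\begin{equation}\label{TN}
T_N(\vartheta_1,\vartheta_2)=N(\bar X_N-\vartheta_1)'\hat\Sigma_N^{-1}(\bar X_N-\vartheta_2),
\end{equation}
replaced by zero if it is undefined or exceeds $n^2$ in absolute value. A \emph{pilot of size $M$} is the mean of the next $M$ observations that have not yet been used. Inserting two pilots in (\ref{TN}) estimates $T_N(\theta,\theta)$ almost without bias.

Stage $j$ of the calibration produces a squared radius $t_{j,N}$, as a function of the sample size $N$. We write $m_j$ for the number of observations used up to and including that stage.

\medskip\noindent\emph{Stage 0.} Set aside the first $D_1\ell$ observations and form two pilots $\tilde\theta,\check\theta$ of size $\ell$. Put $\tilde T_l=T_{l\ell}(\tilde\theta,\check\theta)$ for $1\le l\le D_1$. Let $\lambda_l$ be the polynomial of degree $D_1$ with $\lambda_l(0)=0$ and $\lambda_l(1/i)=1\{i=l\}$ for $1\le i\le D_1$. Define
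\[
t_{0,N}=d+sr_0+\sum_{l=1}^{D_1}\lambda_l(\ell/N)(\tilde T_l-d).
\]
This corrects the mean of the statistic, which can differ from $d$ by many standard deviations.

\medskip\noindent\emph{Stage $j$, for $1\le j\le J$.} Put $\mu_j=\Lambda m_{j-1}$. Set aside the first $K\mu_j$ observations and form pilots $\tilde\theta_i,\check\theta_i$, $0\le i<K$, of size $\Lambda\mu_j$. For $1\le l\le K$ put
\[
z_{l,i}=\frac{T_{l\mu_j}(\tilde\theta_i,\check\theta_i)-t_{j-1,l\mu_j}}{s\sigma},\qquad
\phi_l=\sum_{a=0}^{K-1}\frac{g^{(a)}(z_{l,0})}{a!}\prod_{i=1}^a(z_{l,i}-z_{l,0}).
\]
The variable $\phi_l$ estimates the smoothed coverage of the previous stage at sample size $l\mu_j$. Let $v_{j,1},\ldots,v_{j,K}$ solve the Vandermonde system $\sum_lv_{j,l}\,l^{-a/2}=1\{a=j\}$, $0\le a<K$. Define
\[
\psi_j=\sum_{l=1}^Kv_{j,l}\phi_l,\qquad t_{j,N}=t_{j-1,N}-s\beta^{-1}(\mu_j/N)^{j/2}\psi_j .
\]

The final squared radius is $\hat t=t_{J,n}$. If $p^2/d\le n^{1-\epsilon}$, then for large $n$
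\begin{equation}\label{mJ}
m_J\le C\Lambda^{2J}\ell\le n^{1-\epsilon/2}.
\end{equation}
The calibration thus uses a vanishing fraction of the data, while the center and shape use all of it. It inverts a bounded number of covariance matrices.

Let $\hat{\mathcal R}_{SBP}=\mathcal R(\hat t)$ be the smoothed bootstrap region with the bandwidth that Section 2.1 assigns to $\hat t$. We take it to be empty if $\hat\Sigma_n$ is singular or $\hat t\le0$.

In the next two theorems $0<\delta\le\delta_0$, where $\delta_0>0$ depends only on $k$ and $\epsilon$. The constants $C$ and $n_0$ depend only on $k,\epsilon,\alpha,\delta,\pi$ and the constants in the assumptions.

\begin{theorem}\label{Tmain}
Let $\int u^i\pi(u)\,du=0$ for $1\le i<\nu$, where $\nu\ge2k/\delta$. Under Assumptions 1 and 2, for all $n\ge n_0$ and $1\le p\le n^{1-\epsilon}$,
\[
|P(\theta\in\hat{\mathcal R}_{SBP})-\alpha|\le Cn^{-k}.
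\]
Moreover, if $t_\alpha$ is the exact $\alpha$ quantile of $T_n(\theta)$, then
\begin{equation}\label{eff}
P(|\hat t-t_\alpha|>Csn^{-\delta})\le Cn^{-k}.
\end{equation}
\end{theorem}

The spread of $T_n(\theta)$ is of order $s$. Hence (\ref{eff}) says that the region is asymptotically the ellipsoid one would use if the law of $T_n(\theta)$ were known. A perturbation of the size allowed in (\ref{eff}) removes the need for any smoothness of $F$.

\begin{theorem}\label{Trand}
Let $\pi\ge0$, and let $\Xi$ have density $\pi$ and be independent of the data. Under Assumption 1 alone, for all $n\ge n_0$ and $1\le p\le n^{1-\epsilon}$,
\[
|P\{\theta\in\mathcal R(\hat t+s\sigma\Xi)\}-\alpha|\le Cn^{-k},
\]
and (\ref{eff}) holds.
\end{theorem}

Theorem \ref{Trand} covers lattice distributions, such as those of vectors of counts.

\section{Functions of Mean Vectors}

Now let $\eta=EX_1$ and $\theta=A(\eta)\in\mathbb R^d$. The $X_i$ may themselves be vectors of functions of the original observations. Suppose that $\Omega=\nabla A(\eta)\Sigma\nabla A(\eta)'$ is nonsingular, so that $d\le p$. Put
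\[
\hat\theta_N=A(\bar X_N),\qquad\hat\Omega_N=\nabla A(\bar X_N)\hat\Sigma_N\nabla A(\bar X_N)'.
\]
Assumptions 1 and 2 now refer to $X^s=\Sigma^{-1/2}(X_1-\eta)$. We add one more.
\begin{enumerate}
\item[3.] The map $u\mapsto\Omega^{-1/2}\{A(\eta+\Sigma^{1/2}u)-\theta\}$ is smooth on $|u|\le c_0$. For each $j$, its $j$th derivative there has norm at most $M_j'$ as a multilinear map between Euclidean spaces.
\end{enumerate}

The construction needs two changes. First, $(\hat\theta_N,\hat\Omega_N)$ replaces $(\bar X_N,\hat\Sigma_N)$ in (\ref{region}) and (\ref{TN}). Second, a pilot of size $M$ is now computed from the means $\bar X^{(0)},\ldots,\bar X^{(D)}$ of $D+1$ unused groups of $M$ observations:
\begin{equation}\label{pilot}
\tilde\theta=\sum_{l=0}^D\frac1{l!}\nabla^lA(\bar X^{(0)})[\bar X^{(1)}-\bar X^{(0)},\ldots,\bar X^{(l)}-\bar X^{(0)}].
\end{equation}
For $A(u)=u$ this is $\bar X^{(1)}$, as before. The bound (\ref{mJ}) still holds. The region $\mathcal R(\hat t)$ is the smoothed bootstrap region of Section 2.1 for the vectors $\hat\theta_n+\nabla A(\bar X_n)(X_i-\bar X_n)$.

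\begin{theorem}\label{Tfun}
Under the additional Assumption 3, Theorems \ref{Tmain} and \ref{Trand} hold for $\theta=A(\eta)$, with the condition $p\le n^{1-\epsilon}$ replaced by $p^2/d\le n^{1-\epsilon}$.
\end{theorem}

Nearly linear dimension is again allowed when $d$ is proportional to $p$. For fixed $d$, the theorem allows $p\le n^{(1-\epsilon)/2}$.

\section{Discussion}

A scalar multiple of $\hat\Sigma_n$ is a rich enough bandwidth to give accuracy of every order in nearly linear dimension. The accuracy comes from the calibration. Once $\hat t$ is known, the region can be written down without drawing the smoothed resamples.

The results have a price. The proofs use only finitely many of the bounds $M_q$, but many more than Ghosh and Polansky (2013) assume for fixed $p$. Assumption 2 is also stronger than Cram\'er's condition, although Theorem \ref{Trand} needs neither. The calibration depends on the order of the observations. We have not optimized the constants, which are large, and we make no claim about performance in small samples. The case in which $p$ is proportional to $n$ is left open.

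\appendix
\section{Proofs}

Theorems \ref{Tmain} and \ref{Trand} are the case $A(u)=u$ of Theorem \ref{Tfun}, so we work in the setting of Section 3. The statistics involved are unchanged by standardization. We may therefore assume that $\eta=0$, $\Sigma=I$, $\theta=A(0)=0$ and $\nabla A(0)\nabla A(0)'=I$. Throughout, $n$ is large and $p^2/d\le n^{1-\epsilon}$. We extend the sample to an infinite independent sequence.

Matrices carry the operator norm. We write $Y\lesssim a$ if, for every $q$, the norm of $Y$ has $L^q$ norm at most $C_qa$. Such bounds multiply, by H\"older's inequality. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-a})$ for every $a$.

Two standard inequalities are used, both for $q\ge2$. By Burkholder (1973) and Minkowski's inequality, martingale differences $\xi_i$ satisfy
\begin{equation}\label{burk}
\Big\|\sum\xi_i\Big\|_q\le C_q\Big(\sum\|\xi_i\|_q^2\Big)^{1/2}.
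\end{equation}
By Chen, Gittens and Tropp (2012, Theorem A.1), independent, symmetrically distributed, self-adjoint $p\times p$ matrices $Y_i$ satisfy
\begin{equation}\label{cgt}
\Big(E\Big\|\sum Y_i\Big\|^q\Big)^{1/q}\le C_q\Big\{\Big(\log(2p)\Big\|\sum EY_i^2\Big\|\Big)^{1/2}+\log(2p)\big(E\max_i\|Y_i\|^q\big)^{1/q}\Big\}.
\end{equation}

Let $A_D$ be the Taylor polynomial of $A$ at zero of degree $D$. For every $N\ge1$ put
\[
y_N=N^{1/2}A_D(\bar X_N),\qquad G_N=I-\nabla A_D(\bar X_N)\hat\Sigma_N\nabla A_D(\bar X_N)',
\]
\[
P_N=\sum_{l=0}^Dy_N'G_N^ly_N,\qquad Q_N=(P_N-EP_N)/s.
\]
With $Y=\sum_{i\le N}(X_i,X_iX_i'-I)$ we can write
\begin{equation}\label{poly}
P_N=\sum_{e=2}^{D_1}N^{1-e}\,\Pi_e(Y,\ldots,Y).
\end{equation}
Here $\Pi_e$ is an $e$-linear form not depending on $N$, and $\Pi_2(Y,Y)=|\nabla A(0)\sum_{i\le N}X_i|^2$. The summands of $Y$ are centered, so $E\Pi_e(Y,\ldots,Y)$ is a polynomial in $N$ of degree at most $e/2$. Thus $EP_N$ is a polynomial in $1/N$ of degree less than $D_1$, with constant term $d$. Consequently
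\begin{equation}\label{lagr}
EP_N-d=\sum_{l=1}^{D_1}\lambda_l(\ell/N)(EP_{l\ell}-d).
\end{equation}
If $N\to\infty$ with $n$ and $F$ fixed, then (\ref{poly}) and the central limit theorem show that $Q_N$ converges in law to $Q$. It is also asymptotically independent of any fixed set of observations.

\begin{lemma}\label{L1}
Let $\ell\le N\le n$.
\begin{enumerate}
\item[(a)] $P_N\lesssim d$ and $T_N(0,0)-P_N\lesssim n^{-k-2}$. With overwhelming probability the replacement by zero in (\ref{TN}) is not made.
\item[(b)] $Q_N\lesssim1$.
\item[(c)] Let $\tilde\theta,\check\theta$ be pilots of size $M\ge\max(\ell,N/C)$, computed from disjoint sets of observations after $X_N$. There is a function $T^\circ$ of these observations and $X_1,\ldots,X_N$ such that
\[
T_N(\tilde\theta,\check\theta)-T^\circ\lesssim n^{-k-2},\qquad E(T^\circ\mid X_1,\ldots,X_N)=P_N,\qquad T^\circ-P_N\lesssim(dN/M)^{1/2}.
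\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (a) Assumption 1 and (\ref{burk}) give $u'\bar X_N\lesssim N^{-1/2}$ for unit $u$. By Minkowski's inequality, $X_1\lesssim p^{1/2}$ and $\bar X_N\lesssim(p/N)^{1/2}\le n^{-\epsilon/8}$. Also $\|E|X_1|^2X_1X_1'\|\le Cp$. Symmetrization and (\ref{cgt}), applied with arbitrarily large $q$, give $\hat\Sigma_N-I\lesssim n^{-\epsilon/9}$. Hence
\[
G_N\lesssim n^{-\epsilon/9},\qquad y_N\lesssim d^{1/2}+pN^{-1/2}\lesssim d^{1/2},\qquad P_N\lesssim d .
\]
With overwhelming probability $|\bar X_N|\le c_0$ and $\|\hat\Omega_N-I\|\le1/2$. On this event, Taylor's theorem and the Neumann series show that
\[
A(\bar X_N)-A_D(\bar X_N)\quad\text{and}\quad\hat\Omega_N^{-1}-\sum_{l\le D}G_N^l
\]
are $\lesssim n^{-D\epsilon/9}$. The resulting error in $T_N(0,0)$ is $\lesssim n^{1-D\epsilon/9}\le n^{-k-2}$. Since $P_N\lesssim n$, the threshold $n^2$ is not reached, with overwhelming probability. The exceptional events contribute negligibly because $|T_N|\le n^2$.

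(b) Drop the subscript $N$, and let a superscript $0$ mean that $X_1$ has been replaced by zero. The quantities so marked are independent of $X_1$ and obey the bounds just proved. Put $u=N^{-1/2}\nabla A_D(\bar X)X_1$. Then $G=G^0-uu'-\Delta$, where
\[
\Delta=\Theta(\bar X^0+X_1/N)-\Theta(\bar X^0),\qquad
\Theta(v)=\nabla A_D(v)\Big(N^{-1}\sum_{i=2}^NX_iX_i'-vv'\Big)\nabla A_D(v)'.
\]
By Taylor's theorem, both $u$ and $y-y^0$ equal $N^{-1/2}\nabla A_D(\bar X^0)X_1$ up to an error $\lesssim pN^{-3/2}$. Likewise $\Delta=\mathcal L(X_1)/N$ up to an error $\lesssim pN^{-2}$, where the linear map $\mathcal L\lesssim1$ is independent of $X_1$. In particular
\[
u,\;y-y^0\lesssim(p/N)^{1/2}\le1,\qquad\Delta\lesssim p^{1/2}/N.
\]
If $v,\tilde v\lesssim d^{1/2}$ are independent of $X_1$, then conditioning and Assumption 1 give
\begin{equation}\label{ends}
v'u,\quad v'(y-y^0),\quad\Delta v,\quad v'\Delta\tilde v\;\lesssim\;(d/N)^{1/2}.
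\end{equation}

Substitute $y=y^0+(y-y^0)$ and $G=G^0-uu'-\Delta$ in $y'G^ly$ and multiply out. Consider a product other than $(y^0)'(G^0)^ly^0$. At each end that equals $y^0$, combine $y^0$ with the adjacent powers of $G^0$ to form a vector $v$, and apply (\ref{ends}) to $v$ and the next factor. If both ends meet the same factor $\Delta$, use the last bound in (\ref{ends}). All remaining factors are $\lesssim1$. If neither end equals $y^0$, the product is $\lesssim p/N\le(d/N)^{1/2}$, because $N\ge p^2/d$.

Thus $P-P^0\lesssim(d/N)^{1/2}$. By symmetry, each of the $N$ differences of the Doob martingale of $P$ obeys the same bound. Now (\ref{burk}) gives (b).

(c) Expand (\ref{pilot}) by multilinearity on the event $|\bar X^{(0)}|\le c_0$. The terms involving only $\bar X^{(0)}$ sum to $A(0)+O(|\bar X^{(0)}|^{D+1})$. Let $\tilde\theta^\circ$ be the sum of the other terms, set to zero off that event. Each of them is linear in some $\bar X^{(i)}$ with $i\ge1$. Conditioning on the other groups gives $E\tilde\theta^\circ=0$ and $v'\tilde\theta^\circ\lesssim|v|M^{-1/2}$ for fixed $v$. Hence $\tilde\theta^\circ\lesssim(d/M)^{1/2}$. Define $\check\theta^\circ$ in the same way, and put
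\[
T^\circ=\sum_{l=0}^D(y_N-N^{1/2}\tilde\theta^\circ)'G_N^l(y_N-N^{1/2}\check\theta^\circ).
\]
The first assertion follows as in (a), and the second from independence. For the third, conditioning shows that the terms with one pilot are $\lesssim(dN/M)^{1/2}$ and that the term with two is $\lesssim d^{1/2}N/M$. \hfill$\square$

\medskip
The next lemma is a version of G\"otze's (1985) expansion. We include a proof of the form needed here.

Call a function $f$ on finite real sequences \emph{admissible} if it is smooth, symmetric, unchanged when a zero is appended, and satisfies $\partial_1f(w)=0$ whenever $w_1=0$. Let $\|f\|_i$ be the supremum of the absolute values of its partial derivatives of order at most $i$, over all sequences with $\sum w_l^2\le1$. We require these norms to be finite. Given $\rho\ge0$, write
\[
x=x_L=(L+\rho)^{-1/2},\qquad\langle f\rangle_L=f(x\mathbf 1_L),
\]
where $\mathbf 1_L$ is a sequence of $L$ ones.

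\begin{lemma}\label{L2}
For every integer $K\ge0$ there is $i=i(K)$ with the following property. For each admissible $f$ there are numbers $c_a$ such that, for all $L\ge1$,
\[
\Big|\langle f\rangle_L-\sum_{a<K}c_ax^a\Big|\le C\|f\|_ix^K,\qquad|c_a|\le C\|f\|_i .
\]
The constant $C$ depends only on $K$ and an upper bound for $\rho$.
\end{lemma}

\noindent\textbf{Proof.} We may assume that $L$ exceeds a constant depending on $K$. For a multi-index $\mathbf r$ put $f_{\mathbf r}(w)=\partial_v^{\mathbf r}f(v,w)|_{v=0}$. This function is admissible, and it vanishes if an entry of $\mathbf r$ equals one.

Say that a quantity \emph{has a series} if, for each $K$, it equals $\sum_{a<K}x^a\langle f^a\rangle_L+O(x^K)$. Here each $f^a$ is a finite linear combination of the $f_{\mathbf r}$, with bounded coefficients not depending on $L$ or $f$. Every $O$-term in this proof is bounded using a norm of $f$ whose order depends only on $K$.

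For fixed $j\ge0$, Taylor's theorem in one coordinate gives
\[
f(x\mathbf 1_{L-j-1})=f(x\mathbf 1_{L-j})-\sum_{r=2}^{K-1}\frac{x^r}{r!}f_r(x\mathbf 1_{L-j-1})+O(x^K).
\]
Each term on the right has either one more coordinate or an extra factor $x^2$. Repeated substitution shows that $f(x\mathbf 1_{L-j})$ has a series with leading term $\langle f\rangle_L$. By expanding the differentiated coordinates about zero, we see that each partial derivative of $f$ at $x\mathbf 1_L$ also has a series. That of $\partial_1f$ starts with $x\langle f_2\rangle_L$, and that of $\partial_1\partial_2f$ starts at order $x^2$.

Put $\tilde x=x_{L+1}=x(1+x^2)^{-1/2}$, so that $L|\tilde x-x|\le x$. Then
\[
f(\tilde x\mathbf 1_L)=\sum_{l<K}\frac{(\tilde x-x)^l}{l!}\sum_{i_1,\ldots,i_l\le L}\partial_{i_1}\cdots\partial_{i_l}f(x\mathbf 1_L)+O(x^K).
\]
By symmetry, the inner sum is a combination of finitely many partial derivatives. Its coefficients are polynomials of degree at most $l$ in $L=x^{-2}-\rho$. So the $l$th term has a series starting at order $x^l$ or later. Since $\tilde x-x=-x^3/2+O(x^5)$, the term $l=1$ starts with $-x^2\langle f_2\rangle_L/2$, and the term $l=2$ starts at order $x^4$.

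Next,
\[
\langle f\rangle_{L+1}=f(\tilde x\mathbf 1_L)+\sum_{r=2}^{K-1}\frac{\tilde x^r}{r!}f_r(\tilde x\mathbf 1_L)+O(x^K),
\]
and the series of the sum starts with $x^2\langle f_2\rangle_L/2$. The terms of order $x^2$ cancel. Thus $\langle f\rangle_{L+1}-\langle f\rangle_L$ has a series starting at order $x^3$.

We finish by induction on $K$, the case $K=0$ being trivial. Applying the assertion for $K$ to the functions $f^a$ gives
\[
\langle f\rangle_{L+1}-\langle f\rangle_L=\sum_{a=3}^{K+2}c_a'x^a+O(x^{K+3}).
\]
These differences are summable, so $\langle f\rangle_L$ converges. By the Euler--Maclaurin formula, $\sum_{L'\ge L}x_{L'}^a$ has an expansion in powers of $x_L$ starting with $x_L^{a-2}$. Summing the display from $L$ to infinity proves the assertion for $K+1$. \hfill$\square$

\medskip
From now on $K$ is the integer fixed in Section 2.2.

\begin{lemma}\label{L3}
Let $\ell\le m\le n^{1-\epsilon/2}$. Let $R_N=\sum_a(m/N)^{a/2}\xi_a$ be a polynomial in $(m/N)^{1/2}$ of bounded degree, whose coefficients $\xi_a\lesssim1$ are functions of $X_1,\ldots,X_m$. There are numbers $\gamma_a$ such that, for all $N\ge2m$,
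\[
\Big|Eg\Big(\frac{Q_N-R_N}{\sigma}\Big)-\sum_{a<K}\gamma_aN^{-a/2}\Big|\le C\sigma^{-b}\Big(\frac mN\Big)^{K/2},\qquad|\gamma_a|\le C\sigma^{-b}m^{a/2}.
\]
The exponent $b\ge K$ depends only on $K$.
\end{lemma}

\noindent\textbf{Proof.} Fix an integer $r\in[m,2m)$ and consider $N=r+Lm$. Let $B_0$ consist of the first $r$ observations, and let $B_1,B_2,\ldots$ be the following blocks of $m$ observations. With $\rho=r/m$ we have $x=(L+\rho)^{-1/2}=(m/N)^{1/2}$. Let $E_l$ integrate out $B_l$. The Hoeffding component indexed by $\mathcal I\subset\{1,\ldots,L\}$ is obtained by applying
\[
\prod_{l\in\mathcal I}(1-E_l)\prod_{l\in\{1,\ldots,L\}\setminus\mathcal I}E_l .
\]
This operator has norm at most $2^{|\mathcal I|}$ on $L^q$.

Split $Y$ in (\ref{poly}) into block sums and expand $\Pi_e$. Let $|\mathcal I|=j$. A term contributes to the component $\mathcal I$ only if it contains every block in $\mathcal I$, and contains every other block $B_l$, $l\ge1$, either at least twice or not at all. If $i$ such other blocks occur, then $j+2i\le e$. They can be chosen in $\binom{L-j}{i}$ ways, all giving the same contribution.

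The component of $\Pi_e$ is therefore a polynomial in $L=x^{-2}-\rho$ of degree at most $(e-j)/2$. After multiplication by $N^{1-e}=m^{1-e}x^{2e-2}$, only powers of $x$ between $e+j-2\ge j$ and $2D_1$ remain. Hence
\begin{equation}\label{hoef}
Q_N=\sum_{a=0}^{2D_1}x^aU_a(x\mathbf 1_L),\qquad
U_a(w)=\sum_{|\mathcal I|\le D_1}\kappa_{|\mathcal I|,a}(B_0;B_{\mathcal I})\prod_{l\in\mathcal I}w_l .
\end{equation}
The kernels $\kappa_{j,a}$ do not depend on $L$. They are symmetric in the blocks of $\mathcal I$ and are annihilated by $E_l$ for $l\in\mathcal I$.

The dimension enters only through the size of these kernels. For $D_1\le L\le3D_1$ we have $\ell\le N\le n$. Lemma \ref{L1}(b) and the bound on the Hoeffding projection then give $\sum_ax^a\kappa_{j,a}\lesssim1$. These $2D_1+1$ values of $x$ are separated from one another and from zero by constants. Inverting the Vandermonde matrix yields $\kappa_{j,a}\lesssim1$ for all $j$ and $a$.

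Since $R_N$ is a function of $B_0$, we can absorb $-R_N$ into the kernels with $j=0$, enlarging the range of $a$ if necessary. Order the sets $\mathcal I$ by their largest element and apply (\ref{burk}), inductively on $|\mathcal I|$. This gives $U_a(w)\lesssim1$ uniformly over $\sum w_l^2\le1$. A partial derivative of $U_a$ has the same form once we condition on the differentiated blocks, so it obeys the same bound.

Now put
\[
f(z;w)=Eg\Big(\sigma^{-1}\sum_az^aU_a(w)\Big),\qquad0\le z\le1.
\]
Its partial derivatives of total order $i$ in $(z,w)$ are $O(\sigma^{-i})$. At $w_1=0$, $U_a(w)$ does not involve $B_1$ and $E_1\partial_1U_a(w)=0$. Thus $f(z;\cdot)$ and its derivatives in $z$ are admissible. Expand $f(x;x\mathbf 1_L)$ in its first argument about zero, and apply Lemma \ref{L2} to each coefficient. This proves both bounds along the sequence $N=r+Lm$.

It remains to see that the coefficients do not depend on $r$. Fix $n$ and $F$, and repeat the argument with $B_0=(X_1,\ldots,X_m)$ and blocks of size one. The kernels in (\ref{hoef}) then have finite moments, although we have no uniform bound for them. Lemma \ref{L2} gives an asymptotic expansion in $N^{-1/2}$ along all integers $N$. By uniqueness, its coefficients agree with those found along each sequence $r+Lm$. \hfill$\square$

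\medskip
We take $\delta_0=\epsilon/(20Jb)$. Then $\sigma^{-b}\le n^{\epsilon/20}$ and $\sigma^2\Lambda\ge1$. The choice of $K$ gives $\Lambda^{-K/2}\le n^{-k-1}$.

\begin{lemma}\label{L4}
Under Assumptions 1 and 3, and for either choice of $\pi$,
\[
Eg\Big(\frac{T_n(0,0)-\hat t}{s\sigma}\Big)=\alpha+O(n^{-k}).
\]
Also (\ref{eff}) holds, and with overwhelming probability $\hat t/d$ lies between two positive constants.
\end{lemma}

\noindent\textbf{Proof.} On a neighborhood of $z_\alpha$ of fixed radius, the density of $Q$ is bounded, bounded away from zero and Lipschitz, uniformly in $d$. Indeed this holds for each $d$, and by Stirling's formula the density and its derivative converge locally uniformly to those of $N(0,1)$. Since
\[
Eg\{(Q-r)/\sigma\}=\int P(Q\le r+\sigma u)\pi(u)\,du,
\]
it follows that $r_0=z_\alpha+O(\sigma)$ and that $\beta$ is bounded away from zero.

Define
\[
R_{j,N}=r_0+s^{-1}\sum_l\lambda_l(\ell/N)(\tilde T_l-E\tilde T_l)-\beta^{-1}\sum_{i=1}^j(\mu_i/N)^{i/2}\psi_i .
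\]
Lemma \ref{L1}(c) gives $E\tilde T_l=EP_{l\ell}+O(n^{-k-2})$. So (\ref{lagr}) implies
\begin{equation}\label{tR}
t_{j,N}=EP_N+sR_{j,N}+O(n^{-k-2}),\qquad N\ge\ell,
\end{equation}
with a nonrandom error. By Lemma \ref{L1}(b) and (c), $\tilde T_l-E\tilde T_l\lesssim s$. At each later stage $z_{l,i}-z_{l,0}\lesssim(\sigma^2\Lambda)^{-1/2}\le1$, and hence $\psi_j\lesssim1$. Lemma \ref{L3} therefore applies, with $m=m_j$, to
\[
\Phi_j(N)=Eg\{(Q_N-R_{j,N})/\sigma\}.
\]
Denote its coefficients by $\gamma_{j,a}$.

\emph{The effect of one stage.} Let $N\to\infty$ with $n$ and $F$ fixed. Then $R_{j,N}\to r_0$, so $\gamma_{j,0}=\alpha$. For $j\ge1$, Taylor's theorem gives
\[
\Phi_j(N)-\Phi_{j-1}(N)=\frac{(\mu_j/N)^{j/2}}{\beta\sigma}\,E\Big[\psi_j\,g'\Big(\frac{Q_N-R_{j-1,N}}\sigma\Big)\Big]+O(N^{-j}).
\]
By asymptotic independence, the expectation tends to $-\beta\sigma E\psi_j$. Thus
\begin{equation}\label{rec}
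\gamma_{j,a}=\gamma_{j-1,a}\quad(a<j),\qquad\gamma_{j,j}=\gamma_{j-1,j}-\mu_j^{j/2}E\psi_j .
\end{equation}

\emph{The mean of $\psi_j$.} Take $N=l\mu_j$ and $z=(Q_N-R_{j-1,N})/\sigma$. By Lemma \ref{L1}(c) and (\ref{tR}), we can replace the $z_{l,i}$ by variables $z_i^\circ$, changing $E\phi_l$ by $O(n^{-k-1})$. Given $X_1,\ldots,X_N$, the $z_i^\circ$ are independent with mean $z$. They also satisfy $z_i^\circ-z\lesssim(\sigma^2\Lambda)^{-1/2}$. Given in addition $z_0^\circ$, the modified $\phi_l$ has conditional mean
\[
\sum_{a<K}\frac{g^{(a)}(z_0^\circ)}{a!}(z-z_0^\circ)^a=g(z)+O(|z-z_0^\circ|^K).
\]
Hence $E\phi_l=\Phi_{j-1}(l\mu_j)+O(\sigma^{-b}n^{-k-1})$. Since $m_{j-1}/\mu_j=1/\Lambda$, Lemma \ref{L3} gives
\[
E\phi_l=\sum_{a<K}\gamma_{j-1,a}(l\mu_j)^{-a/2}+O(\sigma^{-b}n^{-k-1}).
\]
The weights $v_{j,l}$ select the term $a=j$. Therefore $E\psi_j=\gamma_{j-1,j}\mu_j^{-j/2}+O(n^{-k})$.

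\emph{The coverage error.} By (\ref{rec}), $|\gamma_{J,a}|=|\gamma_{a,a}|\le C\mu_a^{a/2}n^{-k}$ for $1\le a\le J$. Using Lemma \ref{L3} for the terms with $a>J$, and then (\ref{mJ}), we obtain
\[
|\Phi_J(n)-\alpha|\le Cn^{-k}+C\sigma^{-b}(m_J/n)^{(J+1)/2}\le Cn^{-k}.
\]
Lemma \ref{L1}(a) and (\ref{tR}) now give the first assertion.

\emph{The radius.} We have $R_{J,n}-r_0\lesssim(m_J/n)^{1/2}\le n^{-\epsilon/4}$. So, with overwhelming probability,
\begin{equation}\label{rad}
\hat t=EP_n+s\{z_\alpha+O(\sigma)\}.
\end{equation}
Apply Lemma \ref{L3} with $m=\ell$, a constant $R_N=r$ near $z_\alpha$, and a function $g$ built from a nonnegative kernel. It gives
\[
Eg\{(Q_n-r)/\sigma\}=Eg\{(Q-r)/\sigma\}+O(\sigma).
\]
This $g$ lies between the indicators of $(-\infty,-1]$ and $(-\infty,1]$. Together with Lemma \ref{L1}(a), this gives $P\{T_n(\theta)\le EP_n+sr\}=P(Q\le r)+O(\sigma)$ for $r$ near $z_\alpha$. Hence $t_\alpha$ also has the form (\ref{rad}), which proves (\ref{eff}).

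Finally, (\ref{lagr}) and $P_{l\ell}\lesssim d$ give $EP_n=d+O(d\ell/n)$. So (\ref{rad}) implies $\hat t=\chi^2_{d,\alpha}+o(d)$, and $\chi^2_{d,\alpha}/d$ lies between positive constants. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{Tfail}.} Take $\theta=0$ and $\Sigma=I$, and put $y=p/n$ and $S=n^{1/2}\bar X_n$. Then $H=hI$ with $h=y+O(p^{1/2}/n)$.

Given the data, $\xi=\tilde\Sigma_n^{-1/2}(Y_1^*-\bar X_n)$ has mean zero and covariance $I$. Since $|\tilde\Sigma_n^{-1/2}(X_i-\bar X_n)|^2\le n$, its conditional fourth moment satisfies $E^*|\xi|^4\le Cnp$. The bootstrap statistic therefore has mean $p$ and variance at most $2p+E^*|\xi|^4/n\le Cp$. Chebyshev's inequality gives $r_{SBP}^2\ge p-Cp^{1/2}$.

With $u_j=S'\hat\Sigma_n^{-j}S$ we have
\[
S'(\hat\Sigma_n+hI)^{-1}S\le u_1-hu_2+h^2u_3.
\]
The matrix $n\hat\Sigma_n$ is Wishart and independent of $S$, so we may rotate $S$ to the first axis. Block inversion then shows that $u_1$ and $u_2$ have the laws of
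\[
\frac{n\chi^2_p}{\chi^2_{n-p}}\qquad\text{and}\qquad\frac{n^2\chi_p^2}{(\chi^2_{n-p})^2}\Big(1+\frac{\chi^2_{p-1}}{\chi^2_{n-p+1}}\Big).
\]
Hence $u_1=p(1-y)^{-1}+O_P(p^{1/2})$ and $u_2=p(1-y)^{-3}+O_P(p^{1/2})$. Also $u_3=p\{1+o_P(1)\}$, because $\|\hat\Sigma_n-I\|\to0$ in probability. It follows that
\[
S'(\hat\Sigma_n+hI)^{-1}S\le p-py^2\{1+o_P(1)\}+O_P(p^{1/2}).
\]
The growth condition says that $py^2/p^{1/2}\to\infty$, so the coverage tends to one. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{Trand} and its extension in Theorem \ref{Tfun}.} Since $P(\Xi\ge z)=g(z)$, the coverage probability equals the expectation in Lemma \ref{L4}, up to the negligible event in Lemma \ref{L1}(a). \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{Tmain} and its extension in Theorem \ref{Tfun}.} Put $W=\{T_n(0,0)-\hat t\}/s$ and $\tau=\sigma^{1/2}$. We shall find a smooth function $\Psi$ on $[-\sigma,\sigma]$ such that
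\begin{equation}\label{smooth}
P(W\le x)=\Psi(x)+O(n^{-k}),\qquad|\Psi^{(\nu)}(x)|\le C\tau^{-\nu}.
\end{equation}
The vanishing moments of $\pi$ then give
\[
Eg(W/\sigma)=\int P(W\le\sigma u)\pi(u)\,du=P(W\le0)+O\{n^{-k}+(\sigma/\tau)^\nu\}.
\]
Since $(\sigma/\tau)^\nu\le n^{-k}$, Lemma \ref{L4} completes the proof.

\emph{A one-dimensional Gaussian parameter.} Let $\mathcal B$ index the last $n'=\lceil\sigma n\rceil$ observations. By (\ref{mJ}), none of them is used in $\hat t$. For $i\in\mathcal B$ write $X_i=X_i^0+\Gamma_i\Phi(Z_i)$, where $Z_i$ is standard normal and the normal distribution function $\Phi$ acts coordinatewise. Put
\[
w=n^{-1/2}\nabla A(0)\sum_{i\notin\mathcal B}X_i,\qquad v=\nabla A(0)'w/|w|,\qquad\omega=(\Gamma_i'v)_{i\in\mathcal B},\qquad e=\omega/|\omega|.
\]
If a denominator vanishes, use any fixed unit vector. The entries of $\omega$ are at most one in absolute value.

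Decompose the Gaussian array as $Z=Z^\perp+\zeta e$. Let $\mathcal F$ be generated by $Z^\perp$, the observations outside $\mathcal B$, and the pairs $(X_i^0,\Gamma_i)$ for $i\in\mathcal B$. Then $\zeta$ is standard normal and independent of $\mathcal F$, while $\hat t$ is $\mathcal F$-measurable. Given $\mathcal F$, we regard every statistic as a function of $\zeta$.

\emph{Bounds along the path.} Each derivative in $\zeta$ of the $n\times p$ data matrix has bounded Frobenius norm and is supported on $n'$ rows. So each derivative of $S=n^{1/2}\bar X_n$ is $O(\tau)$. While $|\bar X_n|\le c_0$ and $\hat\Omega_n$ and $\hat\Sigma_n$ stay near the identity, it follows that
\begin{itemize}
\item each derivative of $y=n^{1/2}A(\bar X_n)$ is $O(\tau)$;
\item each derivative of $\hat\Sigma_n$ and of $\hat\Omega_n^{-1}$ is $O(n^{-1/2})$.
\end{itemize}

Let $\varphi$ be the normal density. We claim that, on an $\mathcal F$-measurable event of overwhelming probability, $\hat t/d$ lies between positive constants, $|\omega|^2\ge c_0n'/2$, and for all $|\zeta|\le\log n$,
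\begin{equation}\label{good}
\sum_{i,a}e_{ia}^2\varphi(Z_{ia})\ge\tfrac15,\qquad|\bar X_n|+\|\hat\Sigma_n-I\|\le\tau,\qquad|y-w|\le\tau^{1/2}d^{1/2}.
\end{equation}
The bound on $\hat t$ is in Lemma \ref{L4}. The bound on $\omega$ follows from Hoeffding's inequality and Assumption 2, and it implies $\max e_{ia}^2\le C/n'$.

Consider first the realized value of $\zeta$, which lies in $[-\log n,\log n]$ with overwhelming probability. Hoeffding's inequality gives the first bound in (\ref{good}) with $1/4$ in place of $1/5$, because $E\varphi(Z_{ia})=1/(2\sqrt{3.14\ldots})>0.28$. The other two hold with half their right sides, by Markov's inequality, the proof of Lemma \ref{L1}(a), and
\[
y-w=n^{-1/2}\nabla A(0)\sum_{i\in\mathcal B}X_i+O(n^{1/2}|\bar X_n|^2).
\]
The right side here is $\lesssim\tau d^{1/2}+pn^{-1/2}\lesssim\tau d^{1/2}$. Moving $\zeta$ by at most $2\log n$ changes the three left sides in (\ref{good}) by $O(\log n/\sqrt{n'})$, $O(\log n/\sqrt n)$ and $O(\tau\log n)$. This proves the claim.

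\emph{Change of variables.} Work on that event, and write $T=y'\hat\Omega_n^{-1}y$. Let $\chi$ be a smooth cutoff with bounded derivatives, supported in $|\zeta|<\log n$ and equal to one for $|\zeta|\le\log n-1$. Consider
\begin{equation}\label{cond}
x\longmapsto\int\chi(\zeta)\varphi(\zeta)\,1\{T(\zeta)\le\hat t+sx\}\,d\zeta,\qquad|x|\le\sigma .
\end{equation}
If $|T(\zeta)-\hat t|>s\sigma$ for all $|\zeta|\le\log n$, this function is constant. Otherwise (\ref{good}) forces $|w|$ to be of exact order $d^{1/2}$. With a dot denoting differentiation in $\zeta$, we then have, for all $|\zeta|\le\log n$,
\[
\dot T=2|w|\,v'\dot S+O(\tau^{3/2}d^{1/2}+dn^{-1/2}),\qquad
v'\dot S=n^{-1/2}|\omega|\sum_{i,a}e_{ia}^2\varphi(Z_{ia})\ge\tau/C.
\]
Since $dn^{-1/2}=o(\tau d^{1/2})$, we get $\dot T\ge s\tau/C$. The bounds along the path also show that every derivative of $T$ is $O(s\tau)$.

The derivative of (\ref{cond}) is $s\chi\varphi/\dot T$ evaluated at $T^{-1}(\hat t+sx)$, and is zero outside the range of $T$. By the chain rule, the $\nu$th derivative of (\ref{cond}) is $O(\tau^{-\nu})$. Let $\Psi$ be the expectation of (\ref{cond}) over the event above. The cutoff and the complement of that event have negligible probability, so (\ref{smooth}) holds. \hfill$\square$

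\end{document}
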